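# FAST-FORWARDING COMPOSITIONS OF RESOLVENTS OF MAXIMAL MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many resolvents of a maximal monotone operator are needed to approximate a composition $J_{r_N}\cdots J_{r_1}x$ with arbitrary positive parameters. The operator is only assumed to have a zero, resolvents with any parameter may be evaluated, and the permitted error is $\varepsilon$ times the distance from $x$ to the zero set. With $L=\sum_k r_k(r_1^2+\dots+r_k^2)^{-1/2}$, we construct an explicit method that uses $O(\varepsilon^{-2}L\log^{13}(L/\varepsilon))$ evaluations. In infinite dimensions and for small $\varepsilon$, every deterministic method needs more than $L/24$ evaluations in the worst case. For constant parameters both bounds become $\min\{N,\sqrt N/\varepsilon\}$, up to a logarithmic factor. In particular, $N$ proximal point steps with a constant parameter can be reproduced to any fixed accuracy with $N^{1/2+o(1)}$ resolvents.

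## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A$ is a maximal monotone operator in $H$, with resolvents $J_r=(I+rA)^{-1}$ and zero set $\Gamma$. From a point $x\in H$ and positive parameters $\mathbf r=(r_1,\dots,r_N)$, the proximal point method [21] computes

$$x_0=x,\qquad x_k=J_{r_k}x_{k-1},\qquad 1\le k\le N. \tag{1.1}$$

When continued indefinitely, it converges weakly to a zero if $\Gamma\neq\emptyset$ and $\sum r_k^2=\infty$ [3]. Strong convergence can fail [9], and is usually restored by an anchor $u$. For summable parameters, Buong et al. [4] did so with the method

$$z^{k+1}=\alpha_ku+(1-\alpha_k)J_{r_1}J_{r_2}\cdots J_{r_k}z^k+e^k, \tag{1.2}$$

whose $k$th iteration costs $k$ resolvents.

Thuy, Hoai and Hoa [24] asked whether this composition could be exchanged for a simpler one, and whether the restrictions on $r_k$ could be removed. They showed that $J_{r_k}J_c$, with a fixed $c>0$, gives the same limit for arbitrary positive $r_k$. Thresholds for vanishing parameters in related anchored methods appear in [23].

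The mapping $J_{r_k}J_c$ has the same fixed points as the long composition, but it need not approximate it. We consider the two questions for the composition itself:

(1) *Can the point $J_{r_N}\cdots J_{r_1}x$ be approximated with far fewer than $N$ resolvents, for every nonlinear $A$?*

(2) *How does the least number of resolvents depend on an arbitrary positive sequence $\mathbf r$?*

A *method with $n$ evaluations* is a deterministic procedure that knows $\mathbf r$ and $x$, but not $A$. It successively chooses at most $n$ pairs $(z,s)\in H\times(0,\infty)$, receives each value $J_sz$, and returns a point $\hat x$. Its choices may depend on the earlier answers in any way. We call it *explicit* if every $z$, and also $\hat x$, is an affine combination of $x$ and the earlier answers, with all coefficients and parameters $s$ fixed in advance. Let $\mathcal N(\mathbf r,\varepsilon)$ be the least $n$ for which some method achieves

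$$\|\hat x-J_{r_N}\cdots J_{r_1}x\|\le\varepsilon\operatorname{dist}(x,\Gamma) \tag{1.3}$$

for all $x\in H$ and all maximal monotone $A$ with $\Gamma\ne\emptyset$. Clearly, $\mathcal N(\mathbf r,\varepsilon)\le N$. Put

$$t_k=\sum_{i\le k}r_i,\qquad \sigma_k=\Big(\sum_{i\le k}r_i^2\Big)^{1/2},\qquad L_k=\sum_{i\le k}\frac{r_i}{\sigma_i},\qquad L=L_N\in[1,N].$$

For self-adjoint linear $A$ and constant parameters, the approximation of monomials by Newman and Rivlin [19] gives $O(\sqrt{N\log(1/\varepsilon)})$ evaluations. Rational approximation of linear semigroups is treated in [2, 11]. These arguments use a functional calculus, which a nonlinear operator does not have.

The classical nonlinear tool is the estimate of Crandall and Liggett [6], in the form due to Kobayashi [14]. Two compositions with parameters $r_k$ and $s_j$ of equal sum differ at $x$ by at most $(\sum r_k^2+\sum s_j^2)^{1/2}\|a\|$, where $a\in Ax$; see [22] for the sharpness of this order. Since the residual after $k$ steps can be of order $\operatorname{dist}(x,\Gamma)/\sigma_k$, this estimate does not give (1.3) for small $\varepsilon$. Runge–Kutta methods for coercive monotone operators are analysed in [8].

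Accelerated methods [13, 20] match the residual bound of $N$ constant steps in about $\sqrt N$ steps, and their optimality is studied in [12, 20]. However, they control the residual and do not approximate $x_N$. We know of no earlier bound $\mathcal N=o(N)$ for the classical proximal point method with general nonlinear $A$.

We prove that $L$ answers question (2). If $\dim H=\infty$ and $\varepsilon$ is below an absolute constant, then for every $\mathbf r$,

$$\frac L{24}<\mathcal N(\mathbf r,\varepsilon)\le C\,\frac L{\varepsilon^2}\log^{13}\frac L\varepsilon . \tag{1.4}$$

The upper bound is achieved by an explicit method in every Hilbert space. For constant parameters, $L$ is of order $\sqrt N$, and we also determine the dependence on $\varepsilon$ up to logarithms. For geometrically growing parameters, $L$ is of order $N$, so at most a constant factor can be saved.

For the upper bound, we smooth the sequence (1.1) by an averaging that commutes with its difference operator. The smoothed sequence stays close to the graph of $A$, and it can be followed by a Runge–Kutta method built from the numbers $r_k$. For the lower bound, we place about $L$ independent perturbations along one trajectory and show that a resolvent evaluation rules out at most one of them.

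Sec. 2 contains the auxiliary lemmas, and Sec. 3 proves the two bounds. Sec. 4 works out examples, including the composition in (1.2).

## 2. Preliminaries

The letters $C,c$ denote positive absolute constants, which may change from line to line. We use the standard facts that $J_s$, $I-J_s$ and $2J_s-I$ are nonexpansive, and that every monotone set has a maximal monotone extension [1]. For the sequence (1.1), put $a_k=(x_{k-1}-x_k)/r_k\in Ax_k$.

**Lemma 2.1.** ([3]) *The sequence $\|a_k\|$ is nonincreasing, and $\|a_1\|\le\|a\|$ for every $a\in Ax$. If $\Gamma\neq\emptyset$, then $\sum_kr_k^2\|a_k\|^2\le\operatorname{dist}(x,\Gamma)^2$.*

Let $\mathcal C$ be the convex hull of the triples $(x,a,\langle x,a\rangle)$ with $a\in Ax$. The next lemma is the transportation formula for enlargements.

**Lemma 2.2.** ([5]) *Let $(X,V,\beta)\in\mathcal C$ and $d=\beta-\langle X,V\rangle$. Then $d\ge0$, and $\langle y-X,v-V\rangle\ge-d$ whenever $v\in Ay$.*

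**Lemma 2.3.** *Let $b_j\in Ay_j$, $\|b_j\|\le1$, $m_j\ge0$ and $m=\sum m_j>0$. Suppose that $Z'=Z-\sum m_jb_j$ and $\sum m_j\|Z'-y_j\|\le mw$. Then, for every $y\in H$,*

$$\|J_my-Z'\|^2\le\|y-Z\|^2+w^2+4mw.$$

*Proof.* Put $v=(y-J_my)/m$, $u=v-\sum m_jb_j/m$ and $e'=J_my-Z'$. Then $y-Z=e'+mu$. By monotonicity,

$$0\le\sum m_j\langle J_my-y_j,v-b_j\rangle\le m\langle e',u\rangle+mw(\|u\|+2).$$

Hence $\|e'\|^2-\|y-Z\|^2\le2mw\|u\|+4mw-m^2\|u\|^2\le w^2+4mw$. $\square$

**Lemma 2.4.** ([17]) *Every polynomial $\phi$ of degree at most $p$ satisfies, on $[0,1]$,*

$$\|\phi'\|_\infty\le2p^2\|\phi\|_\infty,\qquad\|\phi\|_\infty\le(p+1)\|\phi\|_{L^2},\qquad\|\phi'\|_{L^2}\le Cp^2\|\phi\|_{L^2}.$$

For positive weights $b$, we write $\langle f,g\rangle_b=\sum b_if_ig_i$, and $\mathbf 1$ denotes the vector of ones. The following lemma supplies our Runge–Kutta method. Property (iii) is algebraic stability, and (iv) is a quantitative form of the coercivity condition in [10, Section IV.14].

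**Lemma 2.5.** *Let $p\geq1$ be an integer, and let $s_1,\dots,s_m>0$ have sum $1$ and satisfy $s_k\le p^{-5}/40$. On $\mathbb R^m$ define*

$$(\Sigma f)_k=\sum_{i\le k}s_if_i,\qquad \mathcal V=\operatorname{span}\{\Sigma^j\mathbf 1:0\le j<p\}.$$

*There are $q\le(2p+1)^2$ indices $j_1,\dots,j_q$, weights $b_i>0$ and $b_i'\in[b_i,2b_i]$, and a $q\times q$ matrix $G$ with the following properties, where $Ef=(f_{j_1},\dots,f_{j_q})$:*

(i) *$\langle Ef,Eg\rangle_b=\langle f,g\rangle_s$ for $f,g\in\mathcal V+\Sigma\mathcal V$;*

(ii) *$GEf=E\Sigma f$ for $f\in\mathcal V$;*

(iii) *$\langle Gv,v\rangle_b\ge\frac12\langle v,\mathbf 1\rangle_b^2$ for $v\in\mathbb R^q$;*

(iv) *$\|Gv\|_b\le2\|v\|_b$ and $\langle Gv,v\rangle_{b'}\ge\kappa^{-1}\|v\|_b^2$ for $v\in\mathbb R^q$, with $\kappa=Cp^8$.*

*Proof.* Put $\eta=p^{-5}/40$ and $T_k=s_1+\dots+s_k$. Let $\partial$ denote differentiation of polynomials of degree at most $p$, and define

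$$\phi^\sharp_k=\Big(\prod_{i\le k}(1-s_i\partial)^{-1}\phi\Big)(0).$$

Then $\phi_0^\sharp=\phi(0)$ and $\phi_k^\sharp-\phi_{k-1}^\sharp=s_k(\phi')_k^\sharp$. So for each $f\in\mathcal V$ there is $\phi$ with $f=(\phi')^\sharp$ and $\Sigma f=\phi^\sharp$. Moreover,

$$\phi^\sharp_k=(e^{Q_k}\phi)(T_k),\qquad Q_k=\sum_{j\ge2}\frac1j\Big(\sum_{i\le k}s_i^j\Big)\partial^j.$$

By Lemma 2.4, $\|Q_k\|\le4\eta p^4$ for the supremum norm. Thus, for $t\in[T_{k-1},T_k]$,

$$|\phi_k^\sharp-\phi(t)|\le10\eta p^4\|\phi\|_\infty\le\tfrac12\|\phi\|_{L^2}.$$

It follows that $\frac12\|\phi\|_{L^2}\le\|\phi^\sharp\|_s\le\frac32\|\phi\|_{L^2}$ for every $\phi$. Hence $\|f\|_s\le Cp^2\|\Sigma f\|_s$ on $\mathcal V$. With $\omega_k=1-T_{k-1}$, summation by parts now gives

$$\langle\Sigma f,\omega f\rangle_s\ge\tfrac12\|\Sigma f\|_s^2\ge\alpha\|f\|_s^2,\qquad f\in\mathcal V,\quad\alpha=cp^{-4}\le1. \tag{2.1}$$

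The space $\mathcal W=\mathcal V+\Sigma\mathcal V+\omega\mathcal V$ has dimension at most $2p+1$. Apply Carathéodory's theorem to the products of its basis vectors. We obtain $q\le(2p+1)^2$ indices and positive weights for which $E:\mathcal W\to\mathbb R^q$ is an isometry. This proves (i).

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathcal W$, and $\Pi'$ that of $\mathbb R^q$ onto $(E\mathcal V)^\perp$. Set

$$G=E\Pi\Sigma E^*+\Pi'.$$

Then (ii) holds, and $\|G\|_b\le2$ because $\|\Sigma\|_s\le1$. For $w=E^*v$,

$$\langle Gv,v\rangle_b=\langle\Sigma w,w\rangle_s+\|\Pi'v\|_b^2\ge\tfrac12\langle v,\mathbf 1\rangle_b^2+\|\Pi'v\|_b^2, \tag{2.2}$$

which gives (iii). Finally, write $v=Ef+v'$ with $f\in\mathcal V$ and $v'=\Pi'v$. Restricting $\omega$ to the chosen indices and using (2.1), we get

$$\langle Gv,\omega v\rangle_b\ge\alpha\|f\|_s^2-4\|f\|_s\|v'\|_b-2\|v'\|_b^2\ge\frac\alpha2\|f\|_s^2-\frac{10}\alpha\|v'\|_b^2.$$

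Take $b_i'=b_i(1+\alpha\omega_{j_i}/20)$. Together with (2.2), this gives $\langle Gv,v\rangle_{b'}\ge(\alpha^2/40)\|v\|_b^2$. $\square$

By expansion in an orthonormal basis, (i)–(iv) also hold for vectors with entries in $H$.

For $g=(x,a)$ and $g'=(x',a')$ in $H\times H$, write $[g,g']=\langle x-x',a-a'\rangle$. The last lemma adapts the extension argument of Debrunner and Flor [7] to a family that is not monotone.

**Lemma 2.6.** *Let $\mathcal F$ be a finite family in $H\times H$, with repetitions allowed. Let $\mathcal F_1,\dots,\mathcal F_M$ be disjoint subfamilies, called zones, and let some of their members be marked as active. Suppose that there are $\gamma_m>0$ such that*

(a) *$[g,g']\ge0$, unless $g,g'$ lie in the same zone and at least one of them is active;*

(b) *$[g,g']\ge-\gamma_m$ for $g,g'\in\mathcal F_m$;*

(c) *$[g,g']\ge\max\{\gamma_m,\gamma_{m'}\}$ for $g\in\mathcal F_m$, $g'\in\mathcal F_{m'}$, $m\ne m'$.*

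*Then, for every $z\in H$ and $s>0$, there are an index $m$ and a pair $(y,v)$ with $y+sv=z$ such that $[(y,v),g]\ge0$ for all $g\in\mathcal F$ other than the active members of $\mathcal F_m$.*

*Proof.* Let $Y$ be the convex hull of the first components of $\mathcal F$. For a probability vector $\theta$ on $\mathcal F$, put

$$\Phi(\theta)=\max_{y\in Y}\sum_g\theta_g\big[(y,(z-y)/s),g\big].$$

The sum is concave in $y$, and $\Phi$ is convex. Let $\theta^m$ be the mass of $\mathcal F_m$. Taking for $y$ the $\theta$-average of the first components, we obtain

$$2\Phi(\theta)\ge\sum_{g,g'}\theta_g\theta_{g'}[g,g']\ge\sum_m\gamma_m\theta^m\Big(\sum_{m'\ne m}\theta^{m'}-\theta^m\Big). \tag{2.3}$$

Thus the convex set $\{\Phi<0\}$ is covered by the sets $O_m=\{\theta^m>\sum_{m'\ne m}\theta^{m'}\}$. These are relatively open and pairwise disjoint, so a single $O_m$ contains it.

Suppose that $\theta\in O_m$ vanishes on the active members of $\mathcal F_m$. By (a), the term $-\gamma_m(\theta^m)^2$ can then be omitted from (2.3), and what remains is nonnegative. Hence $\Phi(\theta)\ge0$ for every $\theta$ that vanishes on those members. The minimax theorem gives the required $y$. $\square$

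## 3. Main results

We first approximate a composition that starts in the domain of $A$. The estimate is for squared distances, which will allow us to join many such approximations.

**Proposition 3.1.** *Let $\rho=\max r_k$, $h>0$, $0<\nu\le1/2$ and $n=1+t_N/h$. There is an explicit method $\Psi$, depending only on $\mathbf r,h,\nu$ and using at most $Cn\log^{13}(n/\nu)$ evaluations, such that*

$$\|\Psi y-J_{r_N}\cdots J_{r_1}x\|^2\le(1+\nu)\|y-x\|^2+Ch(h+\rho)\|a\|^2 \tag{3.1}$$

*for every maximal monotone $A$, every $a\in Ax$ and every starting point $y\in H$.*

*Proof.* For any $M>h\|a\|$, replace $A$ by $hM^{-1}A(x+M\,\cdot)$ and $r_k$ by $r_k/h$. Explicit methods respect this change. Since $M$ can be taken arbitrarily close to $h\|a\|$, we may assume that $h=1$, $x=0$ and $\|a\|\le1$, and prove (3.1) with last term $C(1+\rho)$. Put

$$p=\lceil C_1\log(n/\nu)\rceil,\qquad\delta=2^{-p},\qquad\lambda=p^{-2},\qquad\ell=p\lambda=1/p,\qquad\tau=\lambda/4,$$

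where $C_1$ is a sufficiently large absolute constant.

*Step 1. Grouping and sorting.* The *length* of a set of indices is the sum of its parameters. From left to right, divide $\{1,\dots,N\}$ into groups of consecutive indices, each as large as possible subject to being a singleton or having length at most $\tau$. Two consecutive groups have total length greater than $\tau$, so there are at most $8np^2$ groups.

Start with $s_k=r_k$ and $z_k=(X_k,V_k,\beta_k)=(x_k,a_k,\langle x_k,a_k\rangle)$, and put $z_0=(0,0,0)$. Whenever $s_k<s_{k+1}$ inside a group, replace $z_k$ by

$$\frac{s_k}{s_{k+1}}z_k+\Big(1-\frac{s_k}{s_{k+1}}\Big)z_{k+1}$$

and then interchange $s_k$ and $s_{k+1}$. (A similar positivity for ordered matrix products appears in [16].) This operation preserves $z_{k+1}$ and the sum $s_kz_k+s_{k+1}z_{k+1}$. It also preserves the relations

$$X_{k-1}-X_k=s_kV_k,\qquad\sum_ks_k\beta_k=\sum_kr_k\langle x_k,a_k\rangle. \tag{3.2}$$

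After finitely many operations, $s_k$ is nonincreasing within each group. Each $z_k$ with $k\ge1$ is a convex combination of the original triples of its group, and the last triple of each group is unchanged.

For the rest of this proof, $t_k=s_1+\dots+s_k$. By Lemma 2.1, $\|V_k\|\le1$, $\|X_k\|\le t_k\le n$ and $|\beta_k|\le n$. Also, $\|X_k-x_j\|\le\tau$ when $j,k$ lie in the same group.

*Step 2. Smoothing.* On sequences indexed by $0,\dots,N$, define $(Df)_0=0$ and $(Df)_k=(f_k-f_{k-1})/s_k$. The operator $R=(I+\lambda D)^{-1}$ is given by

$$(Rf)_0=f_0,\qquad(Rf)_k=\frac{s_kf_k+\lambda(Rf)_{k-1}}{s_k+\lambda},$$

a recursion of the kind used in [6]. It is a lower triangular stochastic matrix with positive diagonal, and it commutes with $D$. The same is true of

$$P=R^p,\qquad\bar P=\frac1p\sum_{j=1}^pR^j.$$

From $\lambda DR=I-R$ we obtain

$$\|D^pPf\|_\infty\le(2/\lambda)^p\|f\|_\infty,\qquad f-Pf=\ell\bar PDf,\qquad\sum_{k=1}^Ns_k(Pf-f)_k=\ell\big(f_0-(\bar Pf)_N\big). \tag{3.3}$$

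Since $0\le Dt\le1$, we have $t-R^jt\le j\lambda$. Therefore

$$\sum_iP_{ki}(t_k-t_i)\le\ell,\qquad\sum_i\bar P_{ki}(t_k-t_i)\le\ell. \tag{3.4}$$

Put $(\tilde X,\tilde V,\tilde\beta)=Pz$ and $\pi_k=P_{k0}$. Since $DX=-V$, we have

$$\tilde X_{k-1}-\tilde X_k=s_k\tilde V_k,\qquad \tilde X_N=x_N+\ell(\bar PV)_N. \tag{3.5}$$

Because $(0,a,0)\in\mathcal C$, the triple $(\tilde X_k,\tilde V_k+\pi_ka,\tilde\beta_k)$ belongs to $\mathcal C$. Lemma 2.2 shows that $d_k=\tilde\beta_k-\langle\tilde X_k,\tilde V_k+\pi_ka\rangle$ is nonnegative and that

$$\langle y'-\tilde X_k,v-\tilde V_k-\pi_ka\rangle\ge-d_k\qquad\text{whenever }v\in Ay'. \tag{3.6}$$

Let $K$ be the last index of group number $24p$, or $K=N$ if there are fewer groups. The sequence $u_k=\prod_{i\le k}(1+s_i/(2\lambda))^{-1}$ satisfies $(I+\lambda D)u\ge u/2$. Hence $Ru\le2u$ and $\pi\le2^pu$. Across two consecutive groups, $u$ is multiplied by at most $8/9$. Since $(8/9)^{12}<1/4$,

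$$\pi_k\le\delta\quad\text{for }k>K,\qquad t_K\le24p(\tau+\rho). \tag{3.7}$$

*Step 3. The sum of the defects $d_k$.* We claim that

$$\sum_{k=1}^Ns_kd_k\le C(1+\rho). \tag{3.8}$$

By (3.2), (3.3) and (3.5),

$$\sum s_k\tilde\beta_k=-\tfrac12\|x_N\|^2-\tfrac12\sum r_k^2\|a_k\|^2-\ell(\bar P\beta)_N,$$

$$\sum s_k\langle\tilde X_k,\tilde V_k\rangle=-\tfrac12\|x_N+\ell(\bar PV)_N\|^2-\tfrac12\sum s_k^2\|\tilde V_k\|^2.$$

Subtracting, and using $\|\tilde X_k\|\le t_k$, we get

$$\sum s_kd_k\le\ell\sum_i\bar P_{Ni}\big(\langle x_N,V_i\rangle-\beta_i\big)+\frac{\ell^2}2+\frac12\Big(\sum s_k^2\|\tilde V_k\|^2-\sum r_k^2\|a_k\|^2\Big)+\sum s_k\pi_kt_k.$$

Here $\langle x_N,V_i\rangle-\beta_i\le\langle X_N-X_i,V_i\rangle\le t_N-t_i$. By (3.4), the first term is at most $\ell^2$.

To bound the third term, put $g_0=1$, and let $g_k$ be the largest value of $\|a_j\|^2$ in the group of $k$. The sequence $g$ is nonincreasing, so $Pg\ge g$. Convexity gives $\|\tilde V_k\|^2\le(Pg)_k$. By (3.3),

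$$\sum s_k^2(Pg-g)_k\le\rho\sum s_k(Pg-g)_k\le\rho\ell.$$

Further, $\sum s_k^2g_k-\sum r_k^2\|a_k\|^2\le\tau^2$. Indeed, a singleton contributes zero, and any other group contributes at most $\tau^2$ times the decrease of $\|a_j\|^2$ within it.

Finally, (3.3), applied to the indicator of the index $0$, gives $\sum s_k\pi_k\le\ell$. By (3.7), the last term is at most $\ell t_K+n^2\delta\le C(1+\rho)$. This proves (3.8).

*Step 4. The beginning and the end of the method.* For $0\le k\le K$, put $Z_k=\sum_iP_{Ki}X_{\min\{i,k\}}$. Then $Z_0=0$, $Z_K=\tilde X_K$ and

$$Z_{k-1}-Z_k=s_kf_kV_k,\qquad f_k=\sum_{i\ge k}P_{Ki}\in(0,1].$$

By (3.4), $\|Z_k-X_k\|\le\ell$.

For each group up to $K$, the method applies one resolvent $J_m$ to its current point, where $m$ is the sum of $s_kf_k$ over the group. Each $V_k$ is a convex combination of the $a_j$ of its group. So Lemma 2.3 applies with $w=\ell+\tau$ and $m\le\tau+\rho$. There are at most $24p$ such groups, and the resulting point $y_K$ satisfies

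$$\|y_K-\tilde X_K\|^2\le\|y\|^2+Cp\ell(\ell+\rho)\le\|y\|^2+C(1+\rho). \tag{3.9}$$

In Step 5 we pass from $y_K$ to a point $y_N$. The output is then $\Psi y=J_my_N$, with $m=\ell(1-\bar P_{N0})$. To estimate it, recall from (3.5) that $x_N=\tilde X_N-\ell\sum_{i\ge1}\bar P_{Ni}V_i$. The average of $t_N-t_i$ with weights proportional to $\bar P_{Ni}$, $i\ge1$, is at most $\ell$. This follows from (3.4), because the omitted index $0$ has the largest value of $t_N-t_i$. Lemma 2.3, again with $w=\ell+\tau$, gives

$$\|\Psi y-x_N\|^2\le\|y_N-\tilde X_N\|^2+C. \tag{3.10}$$

*Step 5. The groups after $K$.* We divide these groups into pieces. A singleton is one piece. In any other group, split off the first remaining index as long as the remaining length $\theta$ exceeds $\delta$ and the parameter of that index exceeds $p^{-5}\theta/40$. This happens at most $Cp^6$ times. Since the group is sorted, the remainder either has length at most $\delta$, or satisfies the hypothesis of Lemma 2.5 after division by its length.

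Consider one piece. Let $y_-$ and $y_+$ be the points of the method before and after it, and let $e_-$ and $e_+$ be their differences from the corresponding values of $\tilde X$. We define $y_+$ so that

$$\|e_+\|^2\le(1+\delta')\Big(\|e_-\|^2+2\sum_{k\text{ in the piece}}s_kd_k\Big)+\delta',\qquad\delta'=Cn^2p^{16}\delta. \tag{3.11}$$

*Case 1. The piece is a single index $k$.* Take $y_+=J_{s_k}y_-$ and $v=(y_--y_+)/s_k$. Then $e_-=e_++s_k(v-\tilde V_k)$. By (3.6) and (3.7),

$$\|e_+\|^2\le\|e_-\|^2+2s_kd_k+2n\delta\|e_+\|,$$

which implies (3.11).

*Case 2. The piece is a remainder of length at most $\delta$.* Take $y_+=y_-$. Then $\|e_+\|\le\|e_-\|+\delta$, and (3.11) follows.

*Case 3. The piece is any other remainder.* Let $\theta\le\tau$ be its length. Renumber its indices as $1,\dots,m$, with $0$ the preceding index, and apply Lemma 2.5 to the numbers $s_k/\theta$. Consider the system

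$$Y=y_-\mathbf 1-\theta Gv,\qquad v_i\in AY_i\quad(1\le i\le q), \tag{3.12}$$

and put $y_*=y_--\theta\sum b_iv_i$.

We solve (3.12) by the Peaceman–Rachford iteration [15] on $H^q$,

$$\zeta\longmapsto(G+I)^{-1}\big((G-I)(2J_\theta\zeta-\zeta)+2y_-\mathbf 1\big), \tag{3.13}$$

where $J_\theta$ acts componentwise. Its fixed points are exactly the vectors $\zeta=Y+\theta v$ arising from solutions of (3.12). By Lemma 2.5(iv),

$$\|(G-I)w\|_{b'}^2=\|(G+I)w\|_{b'}^2-4\langle Gw,w\rangle_{b'}\le(1-c/\kappa)\|(G+I)w\|_{b'}^2.$$

Thus (3.13) is a contraction, and (3.12) has a unique solution.

Since $a\in A0$, we have $\langle Y,v-a\mathbf 1\rangle_{b'}\ge0$. Lemma 2.5(iv) then gives $\theta\|v-a\mathbf 1\|_b\le2\kappa(\|y_-\|+2)$. Consequently,

$$\theta\|v\|_b\le B:=C\kappa(n+\|e_-\|).$$

Start (3.13) at $y_-\mathbf 1$, whose distance from the fixed point is $\theta\|(I-G)v\|_b\le3B$. After $\lceil C\kappa p\rceil$ iterations, put

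$$y_+=y_--\sum b_i(\zeta_i-J_\theta\zeta_i).$$

Then $\|y_+-y_*\|\le\delta B$, and at most $Cp^{11}$ resolvents have been evaluated.

It remains to estimate $y_*$. On the piece, iteration of $f=f_0\mathbf 1+\theta\Sigma Df$ gives

$$f=\sum_{j<p}\theta^j(D^jf)_0\,\Sigma^j\mathbf 1+\theta^p\Sigma^pD^pf.$$

Let $\hat V$ and $\hat\beta$ be the first sum on the right for $f=\tilde V$ and $f=\tilde\beta$, respectively. Put $\hat X=\tilde X_0\mathbf 1-\theta\Sigma\hat V$. Since $2\theta/\lambda\le1/2$, the first inequality in (3.3) shows that

$$\|\hat V_k-\tilde V_k\|\le\delta,\qquad\|\hat X_k-\tilde X_k\|\le\delta,\qquad|\hat\beta_k-\tilde\beta_k|\le n\delta.$$

By Lemma 2.5(i), the quadrature with weights $b_i$ is exact for $\hat\beta-\langle\hat X,\hat V\rangle$. This sequence differs from $d_k$ by at most $Cn\delta$. Hence

$$\theta\sum_ib_id_{j_i}\le\sum_{k=1}^ms_kd_k+Cn\delta. \tag{3.14}$$

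Put $u=v-E\hat V$. Lemma 2.5(i) and (ii) give

$$Y-E\hat X=e_-\mathbf 1-\theta Gu,\qquad y_*-\hat X_m=e_--\theta\sum b_iu_i.$$

In particular, $\theta\|u\|_b$ and $\|Y-E\hat X\|_b$ are at most $CB$. Using Lemma 2.5(iii), and then (3.6), (3.7) and (3.14), we obtain

$$\|y_*-\hat X_m\|^2\le\|e_-\|^2-2\theta\langle Y-E\hat X,u\rangle_b\le\|e_-\|^2+2\sum_{k=1}^ms_kd_k+C\delta B.$$

Since $\|e_+\|\le\|y_*-\hat X_m\|+2\delta B$, it follows that

$$\|e_+\|^2\le(1+\delta)\Big(\|e_-\|^2+2\sum_{k=1}^m s_kd_k\Big)+C\delta B^2.$$

This proves (3.11).

There are at most $Cnp^8$ pieces. For large $C_1$, their number times $\delta'$ is at most $\nu/2$. Combining (3.8)–(3.11) now gives (3.1). Each group costs at most $Cp^{11}$ evaluations, so the total is at most $Cnp^{13}$. All coefficients depend only on $\mathbf r,h,\nu$. $\square$

**Theorem 3.2.** *Let $H$ be any real Hilbert space, let $\mathbf r$ be any finite sequence of positive numbers, and let $0<\varepsilon\le1/2$. Denote by $k_\varepsilon$ the largest $k$ with $r_k>\varepsilon\sigma_k$. Then*

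(i) $\mathcal N(\mathbf r,\varepsilon)\le C\varepsilon^{-2}L\log^{13}(L/\varepsilon)$;

(ii) $\mathcal N(\mathbf r,\varepsilon)\le k_\varepsilon+C\varepsilon^{-1}L\log^{13}(L/\varepsilon)$.

*Both bounds are achieved by explicit methods.*

*Proof.* Take $k_1=1$ for (i) and $k_1=k_\varepsilon$ for (ii). Let $k_{j+1}$ be the first index $k$ with $\sigma_k>2\sigma_{k_j}$. Suppose that this defines $k_1,\dots,k_S$, and put $k_{S+1}=N+1$, $k_0=0$ and $\sigma_0=0$. We have $\sigma_{k_j}^2-\sigma_{k_{j-1}}^2\ge\frac34\sigma_{k_j}^2$ for $1\le j\le S$. By Lemma 2.1 and the inequality $r_k/\sigma_k\ge r_k^2/\sigma_k^2$, this implies

$$\sum_{j=1}^S\sigma_{k_j}^2\|a_{k_j}\|^2\le\tfrac43\operatorname{dist}(x,\Gamma)^2,\qquad S\le\tfrac43L. \tag{3.15}$$

The method applies $J_{r_k}$ itself for $k\le k_1$ and for $k=k_2,\dots,k_S$. It replaces each nonempty segment $k_j<k<k_{j+1}$ by the mapping of Proposition 3.1, with $\nu=1/(2S)$ and

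$$h_j=c\varepsilon^2\sigma_{k_j}\ \text{ for (i)},\qquad h_j=c\varepsilon\sigma_{k_j}\ \text{ for (ii)},$$

where $c\le1$. The largest parameter $\rho_j$ in the segment is at most $2\sigma_{k_j}$ for (i), and at most $2\varepsilon\sigma_{k_j}$ for (ii). In both cases, $h_j(h_j+\rho_j)\le3c\varepsilon^2\sigma_{k_j}^2$.

Apply (3.1) on each segment with the pair $(x_{k_j},a_{k_j})$. The remaining resolvents are nonexpansive, so

$$\|\hat x-x_N\|^2\le e^{1/2}\cdot3Cc\,\varepsilon^2\sum_j\sigma_{k_j}^2\|a_{k_j}\|^2.$$

By (3.15), this gives (1.3) when $c$ is small enough.

The sum of the parameters in segment $j$ is at most $2\sigma_{k_j}\sum r_k/\sigma_k$, where the sum is over that segment. Thus the numbers $n$ in Proposition 3.1 add up to at most $C\varepsilon^{-2}L$ for (i), and to at most $C\varepsilon^{-1}L$ for (ii). Each logarithm $\log(n/\nu)$ is at most $C\log(L/\varepsilon)$. This completes the proof. $\square$

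The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [18].

**Theorem 3.3.** *There is an absolute constant $\varepsilon_0\in(0,1/2]$ with the following property. Let $\dim H=\infty$, let $\mathbf r$ be any finite sequence of positive numbers, and suppose that the $n$ largest of the numbers $r_k/\sigma_k$ have sum at most $L/24$. Then, for every method with $n$ evaluations, there are $x\in H$ and a maximal monotone $A$ with $\Gamma\ne\emptyset$ such that*

$$\|\hat x-J_{r_N}\cdots J_{r_1}x\|>\varepsilon_0\min\{1,L/n\}\operatorname{dist}(x,\Gamma). \tag{3.16}$$

*Here $L/0=\infty$. In particular, $\mathcal N(\mathbf r,\varepsilon)>L/24$ for $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Put $\mu_k=1/(L\sigma_k)$. This sequence is decreasing, and $\sum r_k\mu_k=1$. For $j<k$,

$$1-\frac{\mu_k}{\mu_j}=\frac{\sigma_k-\sigma_j}{\sigma_k}\le L_k-L_j. \tag{3.17}$$

*Step 1. A linear trajectory.* Use the indices $k_1=1,k_2,\dots,k_{S+1}$ from the proof of Theorem 3.2(i). Block $i$ consists of the indices $k_i\le k<k_{i+1}$. Let $\hat t_i$ and $\hat\sigma_i$ be the values of $t_k$ and $\sigma_k$ at its last index.

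Let $H_0$ be the orthogonal sum of $S$ copies of $L^2([0,1];\mathbb C)$, with the real inner product. We identify $H_0\oplus\mathbb R$ with a subspace of $H$. On copy $i$, let the operator $B$ be multiplication by $\lambda_i$, and let $\xi_0$ be constant:

$$\lambda_i(\omega)=\frac1{\hat t_i}+\mathrm i\,\frac\omega{\hat\sigma_i},\qquad\xi_0^{(i)}=\Big(\frac{\hat t_i}{L\hat\sigma_i}\Big)^{1/2}.$$

For $k$ in block $i$, we have $\hat\sigma_i\ge\sigma_k$ and $\hat\sigma_{i+m}\ge2^{m-1}\sigma_k$ for $m\ge1$. Hence $\sum_i\hat t_i/\hat\sigma_i\le3L$ and $\|\xi_0\|^2\le3$.

Put $\xi_k=(I+r_kB)^{-1}\xi_{k-1}$. We claim that there is an absolute constant $c_0>0$ such that, for $j\ge1$ and $k>j$,

$$\langle B\xi_j,\xi_j\rangle\ge c_0\mu_j,\qquad\langle B(\xi_j-\xi_k),\xi_j-\xi_k\rangle\ge c_0\mu_j\min\{1,(L_k-L_j)^2\}. \tag{3.18}$$

Let $j$ belong to block $i$. For every $\xi$, we have $\langle B\xi,\xi\rangle\ge\|\xi^{(i)}\|^2/\hat t_i$. From $|1+r\lambda_i|^2\le(1+r/\hat t_i)^2(1+r^2/\hat\sigma_i^2)$ we get

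$$|\xi_j^{(i)}(\omega)|^2/\hat t_i\ge e^{-3}/(L\hat\sigma_i)\ge e^{-3}\mu_j/2.$$

This proves the first inequality in (3.18). For the second, write

$$\xi_k^{(i)}=\varphi\,\xi_j^{(i)},\qquad\varphi=\prod_{j<m\le k}(1+r_m\lambda_i)^{-1},\qquad u=\frac{t_k-t_j}{\hat\sigma_i}\ge\frac{L_k-L_j}2.$$

It suffices to show that $\int_0^1|1-\varphi|^2d\omega\ge c\min\{1,u^2\}$.

Suppose first that $u\le1/2$. Since $\hat t_i\ge\hat\sigma_i$, the number $s=(t_k-t_j)|\lambda_i(\omega)|$ lies in $[u\omega,1]$. We have $|\varphi|\ge e^{-1}$ and

$$|\varphi^{-1}-1|\ge s-(e^s-1-s)\ge(3-e)s.$$

Thus $|1-\varphi(\omega)|\ge cu\omega$, as required.

Suppose next that $u>1/2$. We have $\varphi=\mathbb E e^{-\lambda_iU}$, where $U$ is a sum of independent exponential variables with means $r_{j+1},\dots,r_k$. Since $\mathbb EU^2\le2(\mathbb EU)^2$, the Paley–Zygmund inequality gives $U\ge\hat\sigma_i/4$ with probability at least $1/8$. Therefore

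$$\int_0^1\operatorname{Re}(1-\varphi)\,d\omega=\mathbb E\Big[1-e^{-U/\hat t_i}\,\frac{\sin(U/\hat\sigma_i)}{U/\hat\sigma_i}\Big]\ge\frac18\Big(1-4\sin\frac14\Big)>0.$$

The Cauchy–Schwarz inequality finishes the proof of (3.18).

*Step 2. Perturbations in the last coordinate.* Put

$$\delta=\tfrac1{48}\min\{1,L/n\},\qquad\eta=\delta\sqrt{c_0/12},$$

$$s_m=s_0+6m\delta,\qquad\chi_m(s)=\max\{0,1-|s-s_m|/\delta\}\quad(m\in\mathbb Z).$$

By averaging over $s_0\in[0,6\delta]$, we can choose $s_0$ so that

$$\sum_m\sum_k\frac{r_k}{\sigma_k}\chi_m(L_k)\ge\frac L6. \tag{3.19}$$

For a set $\mathcal M\subset\mathbb Z$ and either sign, define

$$\zeta_k^\pm=\pm\eta\mu_k\sum_{m\notin\mathcal M}\chi_m(L_k),\qquad z_k^\pm=-\sum_{i\le k}r_i\zeta_i^\pm. \tag{3.20}$$

As $\mathcal M$, $k$ and the sign vary, the numbers $z_k^\pm$ form a finite set $\mathcal Z\subset[-\eta,\eta]$.

Let $\mathcal F$ consist of $(0,0)$ and all pairs

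$$\big((\xi_k,z),(B\xi_k,\zeta)\big),\qquad1\le k\le N,\quad z\in\mathcal Z,\quad\zeta\in\Big\{0,\ \pm\eta\mu_k\sum_m\chi_m(L_k)\Big\}.$$

Such a pair is active if $\zeta\ne0$, and it belongs to zone $m$ if $|L_k-s_m|\le2\delta$. For a nonempty zone, let $\gamma_m$ be $8\eta^2$ times the least $\mu_k$ in it. We verify the hypotheses of Lemma 2.6.

By (3.18), $[(0,0),g]\ge0$ for all $g\in\mathcal F$. Since $B$ is monotone, two inactive pairs also satisfy $[g,g']\ge0$. For pairs with indices $j\le k$, the last coordinate contributes at least $-4\eta^2\mu_j$ to $[g,g']$. Within one zone, (3.17) gives $\mu_j\le2\mu_k$, and this proves (b). If $L_k-L_j\ge\delta$, then (3.18) gives

$$[g,g']\ge c_0\delta^2\mu_j-4\eta^2\mu_j=8\eta^2\mu_j. \tag{3.21}$$

This covers pairs in different zones, as well as an active pair and a pair outside its zone. Hence (a) and (c) hold.

*Step 3. Answering the queries.* Run the method with $x=(\xi_0,0)$. Answer each query by the point $y$ from Lemma 2.6. Then delete the active members of the zone selected by the lemma, and add $(y,v)$ to the family, outside all zones. The hypotheses of the lemma continue to hold.

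At the end, active members have been deleted from a set $\mathcal M$ of at most $n$ zones. Each answer pair $(y,v)$ is monotonically related to every remaining member of the family, including the other answer pairs.

Use this $\mathcal M$ in (3.20), and fix a sign. All the pairs

$$g_k^\pm=\big((\xi_k,z_k^\pm),(B\xi_k,\zeta_k^\pm)\big)$$

remain in the family. They also form a monotone set. To see this, let $j<k$ and $\Delta=L_k-L_j$. If $\Delta\ge\delta$, use (3.21). If $\Delta<\delta$, then (3.17) and (3.20) give

$$|z_j^\pm-z_k^\pm|\le\eta\Delta,\qquad|\zeta_j^\pm-\zeta_k^\pm|\le2\eta\mu_j\Delta/\delta.$$

The product of these bounds is at most $c_0\mu_j\Delta^2$, so $[g_j^\pm,g_k^\pm]\ge0$ by (3.18).

Let $A^\pm$ be a maximal monotone operator whose graph contains $(0,0)$, the answer pairs and all $g_k^\pm$. The method receives the same answers from $A^+$ and $A^-$, so it returns the same $\hat x$. For both operators, $\operatorname{dist}(x,\Gamma)\le\sqrt3$. Their proximal sequences are $(\xi_k,z_k^\pm)$, and $z_N^-=-z_N^+$. Thus the error is at least $|z_N^+|$ for one of them.

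A zone $m$ contributes to (3.19) at most $2\delta$ plus the ratio $r_k/\sigma_k$ at its first index with $\chi_m(L_k)>0$. These first indices are distinct. The zones in $\mathcal M$ therefore contribute at most $2n\delta+L/24\le L/12$. Hence

$$|z_N^+|\ge\frac\eta L\Big(\frac L6-\frac L{12}\Big)=\frac\eta{12}.$$

This proves (3.16) for a small absolute $\varepsilon_0$. The last assertion follows because $r_k/\sigma_k\le1$. $\square$

**Corollary 3.4.** *If $r_1\ge\dots\ge r_N>0$ and $0<\varepsilon\le1/2$, then*

$$\mathcal N(\mathbf r,\varepsilon)\le C\min\{N,\sqrt N/\varepsilon\}\log^{13}(2N).$$

*If, moreover, all $r_k$ are equal, $\dim H=\infty$ and $\varepsilon\le\varepsilon_0$, then*

$$\mathcal N(\mathbf r,\varepsilon)\ge c\min\{N,\sqrt N/\varepsilon\}.$$

*Proof.* For nonincreasing parameters, $r_k/\sigma_k\le k^{-1/2}$. Thus $L\le2\sqrt N$ and $k_\varepsilon\le\varepsilon^{-2}$. If $\varepsilon\le N^{-1/2}$, use $\mathcal N\le N$. Otherwise, use Theorem 3.2(ii).

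For equal parameters, $L\ge\sqrt N$, and the $n$ largest ratios have sum at most $2\sqrt n$. Theorem 3.3 therefore excludes every $n\le\min\{N/48^2,\varepsilon_0\sqrt N/\varepsilon\}$. $\square$

**Remark 3.5.** (1) Since $\sum r_k^2/\sigma_k^2\le1+2\log(\sigma_N/r_1)$, the Cauchy–Schwarz inequality gives

$$L\le\sqrt{N\big(1+2\log(\sigma_N/r_1)\big)}.$$

At fixed accuracy, $N^{1/2+o(1)}$ evaluations thus suffice whenever $\max_kr_k/r_1$ is bounded by a fixed power of $N$.

(2) The methods of Theorem 3.2 store $O(\log^2(L/\varepsilon))$ vectors. They use resolvent parameters other than the given $r_k$, and every evaluation is counted at unit cost. Their scalar coefficients are computed once from $\mathbf r$ and $\varepsilon$, and that work is not counted.

## 4. Illustrative examples

Let $\dim H=\infty$ and fix $\varepsilon\le\varepsilon_0$. By (1.4), the least number of evaluations equals $L$ up to a power of $\log(2L)$. Table 1 follows by comparing the sums that define $\sigma_k$ and $L$ with integrals.

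| Parameters $r_k$ | Order of $L$ as $N\to\infty$ |
|---|---|
| summable | $1$ |
| $1/k$ | $\log N$ |
| $k^\alpha$, $-1<\alpha<-1/2$ | $N^{1+\alpha}$ |
| $k^{-1/2}$ | $\sqrt{N/\log N}$ |
| $k^\alpha$, $\alpha>-1/2$ | $\sqrt N$ |
| $\exp(k^\alpha)$, $0<\alpha\le1$ | $N^{(1+\alpha)/2}$ |

Table 1. The quantity $L$ for the composition $J_{r_N}\cdots J_{r_1}$

The first row has a converse. Suppose that $\sum r_k=\infty$. If $\sigma_k$ is bounded, then $L\ge t_N/\sigma_N\to\infty$. Otherwise, $L\to\infty$ by (3.15). Thus the compositions $J_{r_N}\cdots J_{r_1}$ can be approximated with a number of evaluations independent of $N$ exactly when $\sum r_k<\infty$.

In method (1.2), the factors occur in the opposite order, and this changes the answer. For $J_{r_1}\cdots J_{r_k}$,

$$L=\sum_{j=1}^k\frac{r_j}{(r_j^2+\dots+r_k^2)^{1/2}}.$$

If $r_j=j^{-2}$, the $j$th term is of order $\min\{j,k-j+1\}^{-1/2}$. So $L$ is of order $\sqrt k$, and the composition can be approximated with $k^{1/2+o(1)}$ resolvents. If $r_j=2^{-j}$, every term exceeds $\sqrt3/2$. In that case, every deterministic method needs more than $k/28$ evaluations in the worst case.

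## 5. Conclusion

For a fixed small accuracy in an infinite-dimensional Hilbert space, the number of resolvents that a deterministic method needs to reproduce $J_{r_N}\cdots J_{r_1}$ is $\sum_kr_k/\sigma_k$, up to logarithmic factors. This holds for every positive parameter sequence, in the worst case over maximal monotone operators with a zero. For the classical proximal point method, the number is $\min\{N,\sqrt N/\varepsilon\}$, again up to logarithmic factors.

The exponent $13$ has not been optimized, and we make no claim of practical speed for moderate $N$. We have not decided whether the logarithms can be removed. The exact dependence on $\varepsilon$ for irregular sequences, and the complexity of randomized methods, are also left open.

## References

[1] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham (2017).

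[2] P. Brenner and V. Thomée, *On rational approximations of semigroups,* SIAM J. Numer. Anal., **16** (1979), 683–694.

[3] H. Brézis and P.L. Lions, *Produits infinis de résolvantes,* Israel J. Math., **29** (1978), 329–345.

[4] N. Buong, P.T.T. Hoai and N.D. Nguyen, *Iterative methods for a class of variational inequalities in Hilbert spaces,* J. Fixed Point Theory Appl., **19** (2017), 2383–2395.

[5] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications,* in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht (1999), 25–43.

[6] M.G. Crandall and T.M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces,* Amer. J. Math., **93** (1971), 265–298.

[7] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen,* Arch. Math., **15** (1964), 445–447.

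[8] E. Emmrich and M. Thalhammer, *Stiffly accurate Runge–Kutta methods for nonlinear evolution problems governed by a monotone operator,* Math. Comp., **79** (2010), 785–806.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization,* SIAM J. Control Optim., **29** (1991), 403–419.

[10] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, Berlin (1996).

[11] R. Hersh and T. Kato, *High-accuracy stable difference schemes for well-posed initial value problems,* SIAM J. Numer. Anal., **16** (1979), 670–682.

[12] Z. Jia, Y. Shehu and Y. Yao, *Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding,* arXiv:2607.24643 (2026).

[13] D. Kim, *Accelerated proximal point method for maximally monotone operators,* Math. Program., **190** (2021), 57–87.

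[14] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups,* J. Math. Soc. Japan, **27** (1975), 640–665.

[15] P.L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators,* SIAM J. Numer. Anal., **16** (1979), 964–979.

[16] C.A. Micchelli and R.A. Willoughby, *On functions which preserve the class of Stieltjes matrices,* Linear Algebra Appl., **23** (1979), 141–156.

[17] G.V. Milovanović, D.S. Mitrinović and Th.M. Rassias, *Topics in Polynomials: Extremal Problems, Inequalities, Zeros*, World Scientific, Singapore (1994).

[18] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[19] D.J. Newman and T.J. Rivlin, *Approximation of monomials by lower degree polynomials,* Aequationes Math., **14** (1976), 451–455.

[20] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations,* Proc. 39th International Conference on Machine Learning, PMLR **162** (2022).

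[21] R.T. Rockafellar, *Monotone operators and the proximal point algorithm,* SIAM J. Control Optim., **14** (1976), 877–898.

[22] J. Rulla, *Error analysis for implicit approximations to solutions to Cauchy problems,* SIAM J. Numer. Anal., **33** (1996), 68–87.

[23] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations,* arXiv:2612.09454 (2026).

[24] N.T.T. Thuy, P.T.T. Hoai and N.T.T. Hoa, *Explicit iterative methods for maximal monotone operators in Hilbert spaces,* Nonlinear Funct. Anal. Appl., **25** (2020).
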